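# Causal Discovery in Linear Non-Gaussian Models with Latent Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a selected sample reveals about a linear causal model that may contain latent variables and cycles, when the selection mechanisms are unknown. We first show that non-Gaussianity, which suffices without selection, is no longer enough. One fixed weighted graph, with one latent and one selection node, generates every Gaussian-smoothed distribution with finite moments exactly. We then settle the question for a dense nonparametric class of noise terms, which contains finite Gaussian mixtures with unequal variances, under threshold selection (including probit) and window selection. The main tool is a mapping, given by a transposed mixing matrix, that exchanges selection with confounding. Under a faithfulness assumption, the numbers of latent and selection nodes are identified. The graph is identified up to an explicit equivalence class, and no smaller class is possible. Under threshold selection, the mixing matrix of the unselected population is identified up to permutation and scaling of its columns.

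## 1 Introduction

Observational data are incomplete in two ways: some variables are never recorded, and some units never enter the sample. The FCI algorithm allows for both (Spirtes et al., 1995), but it relies on conditional independence and leaves much of the graph undetermined. Linear models with non-Gaussian noise give stronger conclusions. Without latent variables they identify an acyclic graph completely (Shimizu et al., 2006). With latent variables, independent component analysis (ICA) recovers the mixing matrix (Eriksson and Koivunen, 2004), and a line of work has determined what this matrix says about the graph (Hoyer et al., 2008; Salehkaleybar et al., 2020; Adams et al., 2021). Dai et al. (2026) completed this program for arbitrary latent structure and cycles. All of these results assume that there is no selection.

Selection makes the noise terms dependent, so ICA does not apply, and much less is known. Zhang et al. (2016) treat two variables with selection on the effect, and Kaltenpoth and Vreeken (2023) study how to detect selection. Other work uses interventions or multiple contexts (Carey et al., 2025; Hou et al., 2026; Nanavati et al., 2026). For one observational distribution with latent variables, the closest result is that of Dai et al. (2025), who derive covariance rank constraints for linear Gaussian models under linear selection. They ask when selection can be told apart from confounding, and show that ranks can fail to do so even for a single latent factor. To our knowledge, it has remained open which graphs can be distinguished in a linear non-Gaussian model with both latent variables and selection.

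We approach this problem with an idea of Yang et al. (2022). They showed that reversing all edges transposes the mixing matrix and turns measurement error into latent confounding. They also described the remaining ambiguity as a choice of centers within groups of variables. We apply the same transposition to selection nodes, and find that it exchanges them with latent nodes (Theorem 2). This lets us treat both in one argument.

Our first contribution is negative. With unrestricted non-Gaussian noise, a single weighted graph explains every distribution in a very large class (Theorem 1), so some restriction on the noise is unavoidable. Our second contribution is a replacement for the ICA uniqueness theorem that holds under selection (Theorem 3), for a dense class of noise terms. It implies that selection and confounding cannot imitate each other (Proposition 3). Our third contribution is a necessary and sufficient graphical criterion for two models to be indistinguishable (Theorem 4). It extends the characterization of Dai et al. (2026) to selected samples.

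## 2 Model description

We define the model, remove redundant nodes, and then state our assumption on the noise.

### 2.1 Linear structural equation model with latent variables and selection (SEM-LS)

**Definition 1 (Linear SEM-LS).** Let $\mathcal G$ be a directed graph without self-loops. Its $N$ nodes $\mathcal V$ are split into observed nodes $\mathcal X$, latent nodes $\mathcal H$ and selection nodes $\mathcal S$, of sizes $n\ge2$, $l$ and $s$. Selection nodes have no children. Let $B_{ji}$ be the coefficient of the edge $i\to j$, or zero if there is no such edge, and suppose $\mathbf I-B$ is invertible.

Put $\mathcal Z=\mathcal X\cup\mathcal H$. The *structural matrix* $M$ consists of the columns $\mathcal Z$ of $\mathbf I-B$, and its row $M_j$ is called *equation* $j$. The vector $Z=(X,H)$ solves $M_jZ=E_j$ for $j\in\mathcal Z$, with independent noise terms $E_j$. A unit enters the sample with probability $\prod_{k\in\mathcal S}\beta_k(M_kZ)$, where the functions $\beta_k:\mathbb R\to[0,1]$ are unknown. The *observed law* is the law of $X$ among the units that enter.

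These are linear selection mechanisms in the sense of Dai et al. (2025), and they may act on latent variables. Suppose the noise terms have densities. Let $g_j$ be the density of $E_j$ for $j\in\mathcal Z$, and let $g_j=\beta_j$ for $j\in\mathcal S$. The observed density is

$$p(x)\ \propto\ \int\prod_{j\in\mathcal V}g_j\big(M_j(x,h)\big)\,dh. \tag{1}$$

### 2.2 Irreducible graphs

For $z\in\mathcal Z$, let $\mathrm{Eq}(z)=\{z\}\cup \mathrm{Ch}(z)$ be the set of equations in which $z$ appears. For $U\subseteq\mathcal V$ and $Y\subseteq\mathcal Z$, let $\mu(U,Y)$ be the largest number of variables $z\in Y$ that can be matched to distinct equations in $\mathrm{Eq}(z)\cap U$.

**Condition 1 (Irreducibility).** Every $U\subseteq\mathcal V$ with $|U|\ge2$ satisfies
$$\mu(U,\mathcal Z)\ \ge\ 2+|\{h\in\mathcal H:\mathrm{Eq}(h)\subseteq U\}|.$$

Without selection, this is the irreducibility condition of Dai et al. (2026). It excludes only redundant nodes.

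**Proposition 1.** *Suppose the noise terms have densities and all principal minors of $\mathbf I-B$ are nonzero, as they are for acyclic graphs. If Condition 1 fails, a linear SEM-LS with fewer nodes has the same observed law.*

All proofs are in the Appendix.

### 2.3 Noise assumption

The usual assumption would be that the noise terms are non-Gaussian. The following result shows that this is too weak.

**Theorem 1.** *Consider the model $X_i=H+E_i$, $i=1,\dots,n$, with one selection node whose index is $(n+1)H-\sum_iX_i$. Let $P$ be the convolution of $\mathcal N(0,\eta\mathbf I)$, $\eta>0$, with any law on $\mathbb R^n$ that has finite moments of all orders. There are independent non-Gaussian $H,E_1,\dots,E_n$ and a $\{0,1\}$-valued selection function for which the observed law is exactly $P$.*

In the construction, $H$ is discrete and the $E_i$ have densities. The laws $P$ include the observed law of every model that satisfies Assumption 1 below. Hence, with unrestricted noise, such data can never establish an edge between observed variables or a second latent variable. Preferring the smallest model does not help, because $n+2$ nodes always suffice.

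**Definition 2 (Normal mixture).** A *normal mixture* is a variable $\xi+\zeta/\sqrt\tau$, where $\xi$ is bounded, $\tau$ takes finitely many positive values, and $\zeta$ is standard normal and independent of $(\xi,\tau)$. The values of $\tau$ are its *precisions*.

This class is infinite-dimensional. It contains the finite Gaussian mixtures, a standard noise model (Attias, 1999; Hoyer et al., 2008), so it is dense in total variation among laws with densities.

**Assumption 1 (Noise).** Each $E_j$ is a normal mixture with at least two precisions. Each selection node $k$ is of one of two types.

- *Threshold node:* $\beta_k$ is the distribution function of a normal mixture, with any number of precisions.
- *Window node:* $\beta_k$ is proportional to the density of a normal mixture with at least two precisions.

A threshold node keeps a unit when a noisy linear score passes a cutoff. With one precision and constant $\xi$, this is the probit selection of Heckman (1979). A window node arises when the noisy score must fall in a bounded set. We write $\mathcal S_0$ for the set of threshold nodes.

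## 3 Mapping between selection and confounding

Let $M$ be any matrix with $N$ rows and full column rank whose first $n$ columns are indexed by $\mathcal X$. For $\theta\in\mathbb R^N$, define

$$\mathcal C(M)=\{(x,M(x,h))\}\subseteq\mathbb R^{n+N},\qquad K(\theta)=M^\top\mathrm{diag}(\theta)M,\qquad \Sigma_M(\theta)=[K(\theta)^{-1}]_{\mathcal X\mathcal X}.$$

The subspace $\mathcal C(M)$ records the possible joint values of $X$ and the equations, without fixing coordinates for $H$. The matrix $\Sigma_M(\theta)$ is the covariance of (1) when each $g_j$ is Gaussian with precision $\theta_j$.

Now reverse every edge of $\mathcal G$. The reversed system has mixing matrix $(\mathbf I-B)^{-\top}$. Let $M^*$ consist of its columns $\mathcal X\cup\mathcal S$. Viewed as a structural matrix, $M^*$ has $s$ latent columns and $l$ more rows than columns, so the roles of $l$ and $s$ are exchanged.

**Theorem 2.** *We have $\mathcal C(M)^\perp=\{(-t,M^*(t,y)):t\in\mathbb R^n,\ y\in\mathbb R^s\}$. For positive $\theta$, we have $\Sigma_{M^*}(1/\theta)=\Sigma_M(\theta)^{-1}$.*

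**Example 1.** Take the one-factor model $X_i=c_iH+E_i$. The rows of $M^*$ are the unit vectors and $c^\top$. They describe independent variables selected on $c^\top X$. This is the pair of models that Dai et al. (2025) could not separate by ranks.

**Remark 1.** Theorem 2 is elementary. It carries the transposition of Yang et al. (2022) over to selection nodes, and it is a form of the duality of normal factor graphs (Forney, 2001). Its use here is that the data determine the pair $\mathcal C(M)\oplus\mathcal C(M)^\perp$ up to a separate change of coordinates for each equation. Transposition then pins down each summand.

## 4 Identifiability of the model

We state the faithfulness assumption in Section 4.1. Section 4.2 identifies the structural matrix, and Section 4.3 translates this into an equivalence class of graphs. Section 4.4 gives a recovery procedure.

### 4.1 Faithfulness assumption

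Let $\mathcal T_j$ be the set of precisions of node $j$, with $0$ adjoined if $j\in\mathcal S_0$. A zero stands for switching that threshold off. Let $\mathcal T=\prod_j\mathcal T_j$, and write $\Sigma=\Sigma_M$. Changing one coordinate of $\theta$ changes $\Sigma(\theta)$ by a matrix of rank at most one.

**Assumption 2 (Faithfulness).**

(a) For distinct $\theta,\tilde\theta\in\mathcal T$, the matrix $\Sigma(\theta)-\Sigma(\tilde\theta)$ is nonzero. It has rank at least two if $\theta$ and $\tilde\theta$ differ in two or more coordinates and have no common zero.

(b) $\operatorname{rank}M_{U,Y}=\mu(U,Y)$ for all $U\subseteq\mathcal V$ and $Y\subseteq\mathcal Z$.

Part (a) plays the role of the ICA requirement that no two mixing columns be proportional. Part (b) excludes cancellations among the coefficients. Neither part involves the mixture weights or the bounded components $\xi$.

**Proposition 2.** *Let $\mathcal G$ satisfy Condition 1. If $\mathcal S_0\ne\emptyset$, suppose also that every latent node has an observed descendant. Then Assumption 2 holds for Lebesgue-almost all coefficients and precisions.*

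### 4.2 Separability under selection

Call a matrix *admissible* if it is invertible and acts as $(x,h)\mapsto(x,T_1x+T_2h)$. Replacing $M$ by $MT$ with $T$ admissible does not change (1). Neither does permuting or rescaling the equations together with their factors $g_j$. These are the only ambiguities.

**Theorem 3.** *Suppose two linear SEM-LSs satisfy Assumptions 1 and 2(a) and have the same observed law. Then $l=l'$ and $s=s'$. After a relabeling of the equations that maps $\mathcal S_0$ onto $\mathcal S_0'$,*
$$M'=\Lambda MT,$$
*where $\Lambda$ is diagonal and invertible and $T$ is admissible.*

**Corollary 1.** *In Theorem 3, suppose all selection nodes of the first model are threshold nodes.*

*(i) The two models have the same unselected mixing matrix $[(\mathbf I-B)^{-1}]_{\mathcal X\mathcal Z}$, up to permutation and scaling of its columns.*

*(ii) If the first model is also acyclic and has no latent nodes, all coefficients among the observed variables are identified. So is each selection index, up to scale and order.*

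Part (i) is the separability assumption of Yang et al. (2022), obtained here from selected data. Results that start from the mixing matrix therefore remain available under threshold selection.

**Example 2.** Let $X_2=bX_1+cH+E_2$, with probit selection on a combination of $X_1$ and $H$. This is a sample selection model with no exclusion restriction and no record of the rejected units. The hypotheses of Proposition 2 hold. The only mixing column with a nonzero first entry is proportional to $(1,b)$, so $b$ is generically identified.

Theorem 3 compares two faithful models. The next result asks much less of the competing model, which may have any size.

**Proposition 3.** *Let a model satisfy Assumptions 1 and 2(a). Suppose its observed law also arises from a second model, not necessarily faithful, that has no threshold nodes and whose factors $g'_j$ are proportional to normal mixture densities with any number of precisions. If $s'=0$, then $s=0$. If $l'=0$, then $l=0$.*

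### 4.3 Identifiability of the graph up to equivalence classes

**Definition 3 (Saturation).** For $z\in\mathcal Z$, let $O_z=\mathcal V\setminus\mathrm{Eq}(z)$ and
$$\overline{\mathrm{Eq}}(z)=\mathrm{Eq}(z)\cup\{j\in O_z:\ \mu(O_z\setminus\{j\},\mathcal H)<\mu(O_z,\mathcal H)\}.$$

**Definition 4 (Equivalence class).** Two graphs with the same observed nodes and marked threshold nodes are *equivalent* if there are bijections $\sigma:\mathcal V\to\mathcal V'$ and $\rho:\mathcal Z\to\mathcal Z'$ such that $\sigma(\mathcal S_0)=\mathcal S_0'$, $\rho$ fixes every observed variable, and $\sigma(\overline{\mathrm{Eq}}(z))=\overline{\mathrm{Eq}}{}'(\rho(z))$ for all $z$.

The map $\sigma$ may send the equation of a variable to a window node. Thus a graph in the class is obtained in two steps. First choose sets $\mathrm{Eq}(z)$ with the given saturation. Then make each variable the *center* of a distinct non-threshold equation that contains it. Equations without a center are the selection nodes. This parallels the choice of centers in Yang et al. (2022).

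**Theorem 4.**

*(i) If two linear SEM-LSs satisfy Assumptions 1 and 2 and have the same observed law, their graphs are equivalent.*

*(ii) Let $\mathcal G'$ be equivalent to $\mathcal G$. For almost all coefficients on $\mathcal G$, every model with these coefficients that satisfies Assumptions 1 and 2 has the same observed law as a model on $\mathcal G'$ that satisfies them.*

**Example 3.** Without latent nodes, $\overline{\mathrm{Eq}}=\mathrm{Eq}$, and only the centers are in question. The graph $X_1\to X_2\to S$ has equations on $\{X_1\}$, $\{X_1,X_2\}$ and $\{X_2\}$. If $S$ is a window node, the graph is equivalent to $X_2\to X_1\to S$. If $S$ is a threshold node, the graph is alone in its class.

**Remark 2.** For $s=0$, Theorem 4 gives the equivalence studied by Dai et al. (2026), who prove their characterization for all non-Gaussian noise. Theorem 1 rules out that generality once selection is allowed. Our passage from matrices to graphs follows their use of matching ranks. The main new ingredient is Theorem 3.

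### 4.4 Recovery algorithm

The proofs give the following procedure at the population level.

1. Extract the family $\{\Sigma(\theta):\theta\in\mathcal T\}$ from $p$. If all $g_j$ are finite Gaussian mixtures, this is the set of component covariances of $p$.
2. Take its least element, and the elements obtained by changing one or two coordinates. Assemble them into one symmetric matrix $\hat\Omega$.
3. Solve one linear system in $4N$ unknowns to obtain $\mathcal C(M)$ from $\hat\Omega$.
4. Read the saturated sets from ranks of submatrices.

Once the $O(N^2)$ matrices in Step 2 are located, Steps 2 and 3 take polynomial time. We claim no efficiency for Steps 1 and 4.

## 5 Conclusion and discussion

We determined what can be learned about a linear model with latent variables, cycles and unknown linear selection, in two regimes. With unrestricted non-Gaussian noise, one weighted graph explains every Gaussian-smoothed law with finite moments. With normal mixture noise, a faithful model is identified exactly up to the class in Definition 4. In particular, selection is distinguishable from confounding, and threshold selection does not hide the mixing matrix.

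The positive results do not cover logistic selection, noiseless truncation, or noise terms with a single precision. With threshold nodes, Proposition 2 also leaves out latent variables that affect selection only. The results concern exact distributions. Since the covariance family is exponentially large, estimation from finite samples will need further ideas.

## Appendix A. Irreducibility and faithfulness

We use the notation
$$A(\theta)=[K(\theta)^{-1}M^\top]_{\mathcal X\mathcal V},\qquad \Gamma(\theta)=MK(\theta)^{-1}M^\top,$$
and write $a_j$ for column $j$ of $A$. Suppose $\tilde\theta-\theta$ has support $I$, and let $D$ be the diagonal matrix of its nonzero entries. When $K(\theta)$ and $K(\tilde\theta)$ are invertible, the Woodbury identity gives

$$\Sigma(\theta)-\Sigma(\tilde\theta)=A_I(\theta)\big(D^{-1}+\Gamma_{II}(\theta)\big)^{-1}A_I(\theta)^\top,\qquad A_I(\tilde\theta)=A_I(\theta)\big(\mathbf I+D\,\Gamma_{II}(\theta)\big)^{-1}. \tag{2}$$

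### A.1 Proof of Proposition 1

Let $U$ violate Condition 1, and let $Y=\{h\in\mathcal H:\mathrm{Eq}(h)\subseteq U\}$. Then $Y\subseteq U$ and $\operatorname{rank}M_U\le|Y|+1$. Only the factors indexed by $U$ involve the variables $Y$.

Since $M_{YY}$ is invertible, we may integrate over $u=M_Yz$ in place of $z_Y$. Each other row of $M_U$ becomes a combination of $u$ and one common linear form $w$ in the remaining variables. Integrating out $u$ thus replaces the factors in $U$ by a single factor $g(w)$.

The rows indexed by $\mathcal Z$ are independent, so $U\setminus Y$ contains at most one node $c\in\mathcal Z$. If it contains none, $g$ is bounded and can be rescaled to a selection function. Otherwise, take $w$ to be the reduced row of $c$. Its coefficient on $c$ is a ratio of principal minors, hence nonzero, and $g$ is integrable. So $g$ can be rescaled to a noise density for $c$. In both cases the number of nodes falls by $|U|-1$. ∎

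### A.2 Proof of Proposition 2

A matrix with independent generic entries on a given support has all its ranks equal to matching numbers. Normalizing the diagonal by row scalings does not change ranks. This proves (b), and we now fix $B$ satisfying (b).

*Any two columns of $A$ are generically independent.* Fix $i\ne j$. Condition 1 makes $M_i$ and $M_j$ independent. We seek a set $R\subseteq\mathcal V\setminus\{i,j\}$ of size $l$ such that $M_{R,\mathcal H}$ is invertible and the rows $R\cup\{i,j\}$ of $M$ are independent. By the matroid intersection theorem (Edmonds, 1970), $R$ exists if and only if
$$\mu(U,\mathcal Z)-2+\mu(\mathcal V\setminus U,\mathcal H)\ge l\qquad\text{for all }U\supseteq\{i,j\}.$$
By the deficiency form of Hall's theorem, $\mu(\mathcal V\setminus U,\mathcal H)=l-|Y|+|\mathrm{Eq}(Y)\setminus U|$ for some $Y\subseteq\mathcal H$. Condition 1, applied to $U\cup\mathrm{Eq}(Y)$, gives
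$$\mu(U,\mathcal Z)+|\mathrm{Eq}(Y)\setminus U|\ \ge\ \mu(U\cup\mathrm{Eq}(Y),\mathcal Z)\ \ge\ |Y|+2.$$
So $R$ exists.

Extend $R\cup\{i,j\}$ to a row basis $R'$, and let $\theta$ be its indicator. Then $A_{R'}$ consists of the rows $\mathcal X$ of $M_{R'}^{-1}$. A dependence between $a_i$ and $a_j$ would give a nonzero vector $(0,h)$ with $M_R(0,h)=0$, which is impossible. Independence at one $\theta$ implies independence at generic $\theta$.

*No column vanishes when thresholds are switched off.* Suppose $\mathcal S_0\neq\emptyset$, and set $\theta_{\mathcal S}=0$. Then $a_j=\mathrm{Cov}(X,M_jZ)$ in the unselected population with noise variances $1/\theta$. Take all edge coefficients small and positive. Every node of $\mathcal Z$ is observed or has an observed descendant, and Condition 1 gives every selection node a parent. Hence $a_j\ne0$. So $a_j$ is generically nonzero when any given subset of the thresholds is switched off.

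*Conclusion.* Each requirement in (a) says that one of finitely many rational functions of the coefficients and precisions is nonzero. It is enough to exhibit one real point where it holds. Let $\theta$ and $\tilde\theta$ differ on $I$. For each $j\in I$, at least one of $\theta_j,\tilde\theta_j$ is a free parameter. We may therefore arrange that $\tilde\theta=\theta+\varepsilon\mathbf 1_I$, allowing $\theta_j=-\varepsilon$ when $\tilde\theta_j=0$.

For small $\varepsilon>0$, the matrix $K(\theta)$ is positive definite. By (2), $\Sigma(\theta)-\Sigma(\tilde\theta)$ then has the rank of $A_I$, and this rank does not depend on $\theta_I$. By the previous two steps it is generically at least one. It is at least two if $|I|\ge2$ and there is no common zero. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 1

We write the target density $p$ as a rapidly converging mixture of product densities. We then use selection to force $n+1$ independent mixture labels to agree. Forcing agreement by selection is a known device in nonparametric models (see Carey et al., 2025). A lacunary sequence lets one linear index do it.

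**First part: a mixture of products.** Write $p(x)=c\,\mathbb E\,e^{-|x-Y|^2/2\eta}$. This function is entire and decays faster than any power of $|x|$. Jensen's inequality gives $p(x)/c\ge e^{-C(1+|x|)^2}$.

Put $\varepsilon=(1+|x|)^{-2}$. For real $u$, we have $|x+u-Y|^2\ge(1-\varepsilon)|x-Y|^2-|u|^2/\varepsilon$. A second use of Jensen's inequality gives, for real $u$ and $y$,
$$|p(x+u+iy)|\le c\,e^{(|y|^2+|u|^2/\varepsilon)/2\eta}\,(p(x)/c)^{1-\varepsilon}.$$
Hence $|p|\le C_0\,p(x)$ on the complex polydisc of radius $1/(1+|x|)$ about $x$, with $C_0$ independent of $x$.

Choose $r\ge2$ with $C_0\sum_{\gamma\ne0}r^{-|\gamma|}\le1$, the sum being over multi-indices. Partition $\mathbb R^n$ into cubes $Q$ with centers $x_Q$ and half-sides at most $1/(r(1+|x_Q|))$, so that polynomially many lie in a ball of given radius. In coordinates $u\in[-1,1]^n$ on $Q$, Cauchy's estimate gives $p=\sum_\gamma c_\gamma u^\gamma$ with $c_0=p(x_Q)$ and $|c_\gamma|\le C_0\,p(x_Q)r^{-|\gamma|}$. Therefore
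$$p=\Big(c_0-\sum_{\gamma\ne0}|c_\gamma|\Big)+\sum_{\gamma\ne0}|c_\gamma|\,2^{1-n}\sum_{\substack{\sigma\in\{\pm1\}^n\\ \prod\sigma_i=\operatorname{sgn}c_\gamma}}\ \prod_i(1+\sigma_iu_i^{\gamma_i}).$$
Every term is a nonnegative product function on $Q$, of mass at most $2C_0\,p(x_Q)r^{-|\gamma|}$. Enumerate the nonzero terms over all cubes. We obtain
$$p(x)=\sum_{k\ge1}w_k\prod_iq_{ki}(x_i),\qquad\sum_kw_k^{1/(n+1)}<\infty,$$
where each $q_{ki}$ is a density supported in $[-r_k,r_k]$, and $r_k$ can be taken nondecreasing.

**Second part: forcing agreement.** Let $h_0=0$ and choose $h_k>(n+1)h_{k-1}+2nr_k$. Draw independent labels $k_0,\dots,k_n$ with probabilities proportional to $w_k^{1/(n+1)}$. Set $H=h_{k_0}$ and $E_i=U_i-h_{k_i}$, where $U_i$ is drawn from $q_{k_ii}$. These variables are independent. They are non-Gaussian, since $H$ is discrete and each $E_i$ is negative.

The selection index equals $\sum_{i=0}^nh_{k_i}-\sum_{i=1}^nU_i$. Accept when it lies in one of the disjoint increasing intervals $W_k=[(n+1)h_k-nr_k,\ (n+1)h_k+nr_k]$.

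If all labels equal $k$, the index lies in $W_k$. If the largest label is $k$ and some label is smaller, the index lies in $[h_k-nr_k,\ nh_k+h_{k-1}+nr_k]$. This interval is strictly between $W_{k-1}$ and $W_k$. So a unit is accepted exactly when all labels agree. The common label is then $k$ with probability $w_k$, and $X=(U_1,\dots,U_n)$. Thus the observed density is $p$. ∎

To see that Theorem 1 covers the models of Assumption 1, write each threshold factor as $\int_0^\infty\beta_k'(t-y)\,dy$. Then (1) is a mixture of Gaussians with finitely many positive definite covariances, so it is a convolution with some $\mathcal N(0,\eta\mathbf I)$. Its moments are finite because the selection functions are bounded.

### B.2 Proof of Theorem 2

The product $M^{*\top}M$ is the submatrix of the identity with rows $\mathcal X\cup\mathcal S$ and columns $\mathcal X\cup\mathcal H$. Hence $\langle M^*(t,y),M(x,h)\rangle=\langle t,x\rangle$. The two subspaces are therefore orthogonal, and their dimensions $n+s$ and $n+l$ add up to $n+N$.

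Next, let $V$ be Gaussian with $(\mathbf I-B)V\sim\mathcal N(0,\mathrm{diag}(1/\theta))$. The $\mathcal Z$ block of its precision matrix is $K(\theta)$, so $\Sigma_M(\theta)=\mathrm{Cov}(X\mid V_{\mathcal S})$. The covariance of $(X,V_{\mathcal S})$ is $M^{*\top}\mathrm{diag}(1/\theta)M^*$. The $\mathcal X$ block of its inverse is $\mathrm{Cov}(X\mid V_{\mathcal S})^{-1}$. ∎

### B.3 Proof of Theorem 3

The proof has three parts. We show that $p$ determines the covariance family, align the grids of the two models, and then recover $\mathcal C(M)$.

Order $\mathcal T$ by declaring $\tilde\theta\preceq\theta$ if $\tilde\theta$ arises from $\theta$ by replacing some zeros with positive values. The minimal elements are the points without zeros.

#### First part: the observed law determines the ordered covariance family

Let $\mathcal E$ be the ring of entire functions $f$ with $|f(z)|\le Ce^{C|z|}$ for some $C$, and let $\mathbb F$ be its field of fractions. Both are closed under differentiation. We use Lindelöf's theorem that an entire function in $\mathbb F$ lies in $\mathcal E$. The next lemma is a version of Liouville's argument that the Gaussian integral is not elementary.

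**Lemma 1.** *Let $\kappa\ne0$ be real and $r\in\mathbb F$.*

*(a) If $r'+\kappa zr=0$, then $r=0$.*

*(b) If $\kappa<0$ and $c\in\mathcal E$ is positive on $\mathbb R$ or negative on $\mathbb R$, then $r'+\kappa zr\ne c$.*

*Proof.* Every meromorphic solution of $r'+\kappa zr=c$ has the form
$$r(z)=e^{-\kappa z^2/2}\Big(C+\int_0^ze^{\kappa u^2/2}c(u)\,du\Big).$$
It is entire, so it would lie in $\mathcal E$. If $c=0$, this forces $C=0$. In case (b), the bracket has different limits at $+\infty$ and $-\infty$. So $|r|$ grows like $e^{|\kappa|z^2/2}$ at one end, a contradiction. ∎

A *triangular system* consists of a finite poset, distinct reals $\lambda_\alpha$, and nonzero entire functions $t_\alpha$ satisfying
$$t_\alpha'+\lambda_\alpha z\,t_\alpha=\sum_{\gamma\prec\alpha}c_{\alpha\gamma}t_\gamma,\qquad c_{\alpha\gamma}\in\mathcal E. \tag{3}$$
Whenever $\alpha$ covers $\gamma$, we require that $\lambda_\alpha<\lambda_\gamma$ and that $c_{\alpha\gamma}$ be positive on $\mathbb R$ or negative on $\mathbb R$. A function *fills* the system if it equals $\sum R_\alpha t_\alpha$ with $R_\alpha\in\mathcal E$ and $R_\alpha\ne0$ for all maximal $\alpha$.

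**Lemma 2.** *If one function fills two triangular systems, there is an isomorphism of their posets that preserves the numbers $\lambda_\alpha$.*

*Proof.* Let $\mathfrak M$ be the $\mathbb F$-vector space with formal basis $(t_\alpha)$. Define a derivation $\partial$ on it by (3) and the product rule. We claim that every $\partial$-stable subspace $\mathfrak N$ is spanned by the basis vectors of a down-set.

Let $J$ be the largest down-set whose basis vectors lie in $\mathfrak N$, and work modulo their span. Suppose $\mathfrak N$ is nonzero in this quotient. Fix a linear extension of the order. Choose a nonzero $u=\sum_{\gamma\notin J}r_\gamma t_\gamma\in\mathfrak N$ whose last index $\alpha$ is as early as possible, scaled so that $r_\alpha=1$. Then $(\partial+\lambda_\alpha z)u\in\mathfrak N$ involves only earlier indices, so it vanishes. For $\gamma\notin J$, this says
$$r_\gamma'+(\lambda_\alpha-\lambda_\gamma)z\,r_\gamma=-\sum_{\beta\succ\gamma}c_{\beta\gamma}r_\beta.$$
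By downward induction and Lemma 1(a), $r_\gamma=0$ whenever $\gamma\not\preceq\alpha$. If $\alpha$ covered some $\gamma\notin J$, the right side for that $\gamma$ would be $-c_{\alpha\gamma}$, contradicting Lemma 1(b). So everything below $\alpha$ is in $J$, and $u=t_\alpha$. This contradicts the maximality of $J$ and proves the claim.

The evaluation map from $\mathfrak M$ to meromorphic functions has a stable kernel that contains no $t_\alpha$, so it is injective. A function that fills the system involves every maximal index. By the claim, the $\mathbb F$-span of this function and its derivatives is all of $\mathfrak M$. Hence $\mathfrak M$, as a space of functions, is the same for both systems.

The nonzero stable subspaces that are not sums of smaller ones correspond to the principal down-sets. They recover the poset. For the subspace belonging to $\alpha$, the quotient by the sum of its proper stable subspaces is spanned by $t_\alpha$. By Lemma 1(a), $\lambda_\alpha$ is the only real $\lambda$ for which $\partial+\lambda z$ kills a nonzero element of this quotient. ∎

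**Lemma 3.** *Under Assumption 1, let $v\in\mathbb R^n$ be such that the numbers $\lambda_\theta=v^\top\Sigma(\theta)^{-1}v$, $\theta\in\mathcal T$, are distinct. Then $z\mapsto p(zv)$ fills a triangular system on $(\mathcal T,\preceq)$ with these numbers.*

*Proof.* The normal mixture density attached to node $j$ has the form
$$\sum_{\tau\in\mathcal T_j\setminus\{0\}}e^{-\tau t^2/2}\int e^{bt}\,\nu_{j\tau}(db),$$
where each $\nu_{j\tau}$ is a nonzero positive measure of compact support. For $\theta\in\mathcal T$ with zero set $I$, and $b\in\mathbb R^{\mathcal V\setminus I}$, put
$$F_\theta(z;b)=\int\prod_{j\notin I}e^{-\theta_j\epsilon_j^2/2+b_j\epsilon_j}\prod_{k\in I}\beta_k(\epsilon_k)\,dh,\qquad\epsilon=M(zv,h).$$
Let $t_\theta(z)=F_\theta(z;0)$, which is positive for real $z$.

The minimum over $h$ of $\sum_j\theta_j\epsilon_j^2$ is $\lambda_\theta z^2$. It is attained at $\epsilon=zm$, for a vector $m$ depending on $\theta$. Completing the square in $h$ gives
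$$F_\theta(z;b)=C\,e^{-\lambda_\theta z^2/2+u_\theta(z,b)}\,\Psi(zm_I+Lb),\qquad \Psi(y)=\mathbb E\prod_{k\in I}\beta_k(y_k+G_k).$$
Here $G$ is a centered, possibly degenerate, Gaussian vector and $L$ is linear. Also $u_\theta(z,b)=z\sum_{j\notin I} b_jm_j+q(b)$, for a real quadratic form $q$. Each $\beta_k$ is entire and bounded on horizontal strips, so $\Psi$ is entire.

Replacing $\Psi$ by $\partial_k\Psi$ amounts to replacing $\beta_k$ by the density $\beta_k'$. This produces the function
$$F^{(k)}_\theta(z;b)=\sum_{\tau\in\mathcal T_k\setminus\{0\}}\int F_{\theta+\tau e_k}(z;b,b_k)\,\nu_{k\tau}(db_k).$$
Differentiating in $z$ gives
$$t_\theta'+\lambda_\theta z\,t_\theta=\sum_{k\in I}m_kF_\theta^{(k)}(z;0). \tag{4}$$
Integrating the gradient of $\Psi$ along a segment gives
$$F_\theta(z;b)=e^{u_\theta(z,b)}\Big[t_\theta(z)+\sum_{k\in I}(Lb)_k\int_0^1e^{-u_\theta(z,\rho b)}F_\theta^{(k)}(z;\rho b)\,d\rho\Big].$$
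By induction on $|I|$, it follows that
$$F_\theta(z;b)=e^{u_\theta(z,b)}t_\theta(z)+\sum_{\tilde\theta\prec\theta}R_{\theta\tilde\theta}(z;b)\,t_{\tilde\theta}(z). \tag{5}$$
The coefficients $R_{\theta\tilde\theta}$ are continuous, entire in $z$, and bounded by $Ce^{C|z|}$ uniformly for $b$ in compact sets.

Substituting (5) into (4) yields (3). The coefficient of the covered element $\theta+\tau e_k$ is $m_k$ times a function that is positive on $\mathbb R$. Adding $\tau\epsilon_k^2$ cannot lower the minimum that defines $\lambda_\theta$, and it leaves the minimum unchanged if $m_k=0$. Since the $\lambda$'s are distinct, $\lambda_{\theta+\tau e_k}>\lambda_\theta$ and $m_k\ne0$.

Finally, expand all non-threshold factors in (1). This writes $p(zv)$ as a sum, over the maximal $\theta$, of integrals of $F_\theta(z;b)$ against nonzero positive measures of compact support. By (5), the coefficient of each maximal $t_\theta$ is positive on $\mathbb R$. ∎

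Now take the two models of Theorem 3, and write $\Sigma'=\Sigma_{M'}$. Choose $v$ outside finitely many quadrics, so that $\Sigma\mapsto v^\top\Sigma^{-1}v$ is injective on the union of the two covariance families. Lemmas 2 and 3 give an order isomorphism $\varphi:\mathcal T\to\mathcal T'$ with $\Sigma(\theta)=\Sigma'(\varphi\theta)$.

#### Second part: aligning the two grids

Let $\theta^\circ$ take the largest value in every coordinate. Then $\Sigma(\theta^\circ)$ is the least element of the family in the positive semidefinite order, so $\varphi\theta^\circ=\theta'^\circ$. From now on, $A$ and $\Gamma$ are evaluated at $\theta^\circ$.

For each $j$, choose $\delta_j>0$ with $\theta_j^\circ-\delta_j\in\mathcal T_j$. For $j\in\mathcal S_0$, take $\delta_j=\theta_j^\circ$. Let $\theta^I$ be obtained from $\theta^\circ$ by lowering each coordinate $j\in I$ by $\delta_j$. With $\Delta=\mathrm{diag}(\delta)$ and $Q=\Delta^{-1}-\Gamma$, equation (2) reads
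$$\Sigma(\theta^I)-\Sigma(\theta^\circ)=A_IQ_{II}^{-1}A_I^\top. \tag{6}$$
The matrix $Q_{II}$ is positive definite because $K(\theta^I)$ is. By Assumption 2(a), any two columns of $A$ are independent.

*Single changes.* The matrix $\Sigma(\theta^{j})-\Sigma(\theta^\circ)$ has rank one. So $\varphi\theta^{j}$ differs from $\theta'^\circ$ in exactly one coordinate $\sigma(j)$, and $a'_{\sigma(j)}$ is parallel to $a_j$. Hence $\sigma$ is injective. By symmetry $N=N'$, and $\sigma$ is a bijection.

We have $\theta^j\succ\theta^\circ$ exactly when $j\in\mathcal S_0$, and $|\mathcal S_0|$ is the number of elements covering $\theta^\circ$. Therefore $\sigma(\mathcal S_0)=\mathcal S_0'$. Relabel so that $\sigma$ is the identity, and define $\delta_j'$ by $\theta'^j=\varphi\theta^j$.

*Double changes.* We claim that $\varphi\theta^{ij}=\theta'^{ij}$ for $i\ne j$. There are three cases.

*Case (i): $i,j\in\mathcal S_0$.* The point $\theta^{ij}$ is the least upper bound of $\theta^i$ and $\theta^j$, and $\varphi$ preserves least upper bounds.

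*Case (ii): $i,j\notin\mathcal S_0$.* By Assumption 2(a), $\varphi\theta^{ij}$ differs in exactly one coordinate from each of $\theta'^i$ and $\theta'^j$. The only such point other than $\theta'^\circ$ is $\theta'^{ij}$.

*Case (iii): $i\notin\mathcal S_0$ and $j\in\mathcal S_0$.* The point $\theta^{ij}$ covers $\theta^i$. So its image is $\theta'^i$ with one coordinate $k$ set to zero. If $k\ne j$, this image and $\theta'^j$ differ in three coordinates and have no common zero. Their covariances differ by a matrix of rank one, contradicting Assumption 2(a).

*Normalization.* Multiplying row $j$ of $M$ by $c$, and the precisions of node $j$ by $c^{-2}$, leaves the covariance family unchanged. It multiplies $a_j$ by $c$ and $Q_{jj}$ by $c^2$. Rescale the rows of both models so that $Q_{jj}=Q'_{jj}=1$. Then (6) gives $a_j=\pm a'_j$, and we choose the signs of the rows so that $A=A'$. Since $a_i$ and $a_j$ are independent, (6) with $I=\{i,j\}$ gives $Q_{ij}=Q'_{ij}$. Thus both models have the same matrix
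$$\hat\Omega=\begin{pmatrix}\Sigma(\theta^\circ)&A\\A^\top&-Q\end{pmatrix}.$$

#### Third part: recovering $\mathcal C(M)$ from $\hat\Omega$

Write $\mathcal C=\mathcal C(M)$. Let $R$ be the matrix of the map $(x,h)\mapsto(x,M(x,h))$. Put
$$\Omega=RK(\theta^\circ)^{-1}R^\top,\qquad J=\mathrm{diag}(0_n,\theta^\circ),\qquad D=\mathrm{diag}(0_n,\Delta^{-1}).$$
Then $\hat\Omega=\Omega-D$. Since $R^\top JR=K(\theta^\circ)$, we have $\Omega Jw=w$ for $w\in\mathcal C$, and $\Omega u=0$ for $u\in\mathcal C^\perp$. Counting dimensions, every $\eta\in\mathbb R^{n+N}$ is uniquely of the form $Jw+u$.

Call a linear map on $\mathbb R^{n+N}\times\mathbb R^{n+N}$ *local* if it acts by a $2\times2$ block on each pair of corresponding coordinates. The graph of $\hat\Omega$ is
$$\mathcal L=\{(\hat\Omega\eta,\eta)\}=g(\mathcal C\oplus\mathcal C^\perp),\qquad g(w,u)=\big(w-D(Jw+u),\ Jw+u\big).$$
The map $g$ is local, its blocks have determinant one, and its observed blocks are the identity.

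**Lemma 4.** *If a diagonal matrix $e$ vanishes on the observed coordinates and $e\mathcal C\subseteq\mathcal C$, then $e=0$.*

*Proof.* By transposition, $e$ also preserves $\mathcal C^\perp$. It commutes with $J$, so it commutes with $\Omega$. The observed rows of $\Omega e=e\Omega$ give $a_je_{jj}=0$ for each equation $j$, and $a_j\ne0$. ∎

Consider the following linear system, which depends only on $\hat\Omega$:

> Find a local map $\pi$, with observed blocks $\mathrm{diag}(1,0)$, such that $\pi\mathcal L\subseteq\mathcal L$.

Systems of this kind are used by Bouchet (1991) to test local equivalence of graphs. One solution is $g\,\mathrm{diag}(\mathbf I,0)\,g^{-1}$. For an arbitrary solution, write $g^{-1}\pi g=\begin{pmatrix}a&b\\c&d\end{pmatrix}$ with $a,b,c,d$ diagonal. This map preserves $\mathcal C\oplus\mathcal C^\perp$, so
$$a\mathcal C\subseteq\mathcal C,\qquad c\,\mathcal C\subseteq\mathcal C^\perp,\qquad b\,\mathcal C^\perp\subseteq\mathcal C,\qquad d\,\mathcal C^\perp\subseteq\mathcal C^\perp.$$
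Transposing the last inclusion gives $d\,\mathcal C\subseteq\mathcal C$. Lemma 4, applied to $a-\mathbf I$, $d$ and $bc$, yields $a=\mathbf I$, $d=0$ and $bc=0$.

Therefore $g^{-1}\pi g$ sends $(w,u)$ to $(w+bu,\ c(w+bu))$, and
$$\pi\mathcal L=g\{(w,cw):w\in\mathcal C\}.$$
Each block of $\pi$ has rank one, with range spanned by the image of $(1,c_{jj})$ under the corresponding block of $g$. On each coordinate pair, choose a linear functional that is nonzero on this range. On the observed pairs, take the first coordinate. Together these functionals map $\pi\mathcal L$ onto $\mathcal C(\Lambda_1M)$, for an invertible diagonal $\Lambda_1$.

The same $\pi$ and the same functionals serve for the second model. Hence $\mathcal C(M')=\mathcal C(\Lambda M)$ for an invertible diagonal $\Lambda$. Comparing dimensions gives $l=l'$, and so $s=s'$. For each $(x,h')$ there is a unique $h$ with $M'(x,h')=\Lambda M(x,h)$. The map $(x,h')\mapsto(x,h)$ is the required admissible matrix $T$. ∎

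### B.4 Proof of Corollary 1

Since $s=s'$ and $|\mathcal S_0|=|\mathcal S'_0|$, the second model also has only threshold nodes. The relabeling therefore matches the remaining equations, and $M'_{\mathcal Z'}=\Lambda\Pi M_{\mathcal Z}T$ for a permutation $\Pi$ and a diagonal $\Lambda$. The unselected mixing matrix consists of the rows $\mathcal X$ of $M_{\mathcal Z}^{-1}$. Left multiplication by $T^{-1}$ fixes these rows, which proves (i).

In (ii), $T=\mathbf I$ and $M_{\mathcal Z}$ is triangular in a causal order. Only the identity permutation of its rows has a nonzero diagonal. The unit diagonals then force $M'_{\mathcal Z'}=M_{\mathcal Z}$. The selection rows agree up to scale and order by Theorem 3. ∎

### B.5 Proof of Proposition 3

For the second model, (5) writes $p(zv)$ as a sum of functions $e^{-\lambda z^2/2}$ with coefficients in $\mathcal E$ that are positive on $\mathbb R$. After collecting equal exponents, $p(zv)$ fills a triangular system with trivial order. By Lemmas 2 and 3, the first model has no threshold nodes, and the two covariance families are equal as sets.

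Suppose $s'=0$. Then $\Sigma'(\theta')=\sum_jw_jw_j^\top/\theta_j'$, where the $w_j$ are the mixing columns. After grouping parallel columns, the family has the form
$$\Big\{\Sigma(\theta^\circ)+\sum_dt_d\,w_dw_d^\top:\ t_d\in P_d\Big\},\qquad0\in P_d\subset[0,\infty),$$
with pairwise non-parallel $w_d$. Each rank-one increment $\Sigma(\theta^j)-\Sigma(\theta^\circ)$ uses exactly one direction $d$, and different $j$ use different directions.

So $\Sigma(\theta^i)+\Sigma(\theta^j)-\Sigma(\theta^\circ)$ belongs to the family. It differs by rank one from both $\Sigma(\theta^i)$ and $\Sigma(\theta^j)$, and it is not $\Sigma(\theta^\circ)$. By Assumption 2(a), it equals $\Sigma(\theta^{ij})$. Equation (6) now gives $\Gamma_{ij}=0$. Thus $\Gamma$ is diagonal, and its diagonal is positive because $a_j\ne0$. Its rank is both $N$ and $n+l$, so $s=0$.

Suppose instead that $l'=0$. Then the inverses $\Sigma'(\theta')^{-1}=\sum_j\theta'_jM_j'^\top M'_j$ have the same additive form. By Theorem 2, they form the covariance family of $M^*$ at the precisions $1/\theta$. Inversion preserves the rank of a difference, so this family satisfies Assumption 2(a). The argument above used only that assumption and full column rank. Applied to $M^*$, it gives $N=n+s$, so $l=0$. ∎

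### B.6 Proof of Theorem 4

The function $U\mapsto\mu(U,\mathcal H)$ is the rank function of a transversal matroid $\mathcal M$ of rank $l$ on $\mathcal V$, presented by the sets $\mathrm{Eq}(h)$, $h\in\mathcal H$. Saturation adds to $\mathrm{Eq}(z)$ the coloops of the restriction $\mathcal M|O_z$. We use the following result (Bondy and Welsh, 1971; Bondy, 1972).

> A transversal matroid of rank $l$ has a unique maximal presentation by $l$ sets, up to their order. It is obtained from any presentation by $l$ sets by adding to each set the coloops of the restriction to its complement.

**Proof of (i).** Relabel the equations as in Theorem 3. The map $M\mapsto\Lambda MT$ preserves the ranks of $M_{U,\mathcal H}$ and $M_{U,\mathcal H\cup\{x\}}$, for every $U$ and every $x\in\mathcal X$. By Assumption 2(b), the two graphs share the functions $\mu(\cdot,\mathcal H)$ and $\mu(\cdot,\mathcal H\cup\{x\})$. By the cited result, the saturated sets of the latent variables agree up to relabeling.

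Now let $x\in\mathcal X$. Call $U$ *cyclic* if $\mathcal M|U$ has no coloop. The complement of $\overline{\mathrm{Eq}}(x)$ is the largest cyclic subset of $O_x$.

A cyclic set $U$ lies in $O_x$ if and only if $\mu(U,\mathcal H\cup\{x\})=\mu(U,\mathcal H)$. One direction is immediate. For the other, suppose $j\in U\cap\mathrm{Eq}(x)$. Some maximum matching of $\mathcal H$ into $U$ avoids $j$, and it extends by matching $x$ to $j$. Hence $\overline{\mathrm{Eq}}(x)$ is determined by the two shared functions.

**Proof of (ii).** Identify the equations and variables of the two graphs by $\sigma$ and $\rho$. Let $\mathbb M$, $\mathbb M'$ and $\overline{\mathbb M}$ be the spaces of matrices whose column $z$ is supported on $\mathrm{Eq}(z)$, $\mathrm{Eq}'(z)$ and the common saturated set, respectively.

We first construct a rational retraction $r:\overline{\mathbb M}\dashrightarrow\mathbb M$. For each $z$, fix a maximum matching in $\mathcal G$ between $O_z$ and $\mathcal H$. Let it use the equations $U_z$ and the variables $Y_z$. Note that $z\notin Y_z$. Every $W\in\overline{\mathbb M}$ satisfies
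$$\operatorname{rank}W_{O_z,\mathcal H\cup\{z\}}\le|U_z|. \tag{7}$$
For latent $z$, this holds because the saturated sets also present $\mathcal M$. For observed $z$, a matching that uses $z$ must pair it with a coloop of $\mathcal M|O_z$. This leaves room for at most $|U_z|-1$ latent variables.

Define column $z$ of $r(W)$ to be
$$W_{\cdot,z}-W_{\cdot,Y_z}\,W_{U_z,Y_z}^{-1}\,W_{U_z,z}.$$
By (7), it vanishes on $O_z$, so $r(W)\in\mathbb M$. Moreover, $r(W)=W\,T(W)$, where $T(W)$ only adds multiples of latent columns. At generic $W\in\mathbb M$, the map $r$ is defined and $T(W)=\mathbf I$. Hence $T(W)$ is admissible for generic $W\in\overline{\mathbb M}$, and $r$ is a submersion at generic points of $\mathbb M$. Construct $r':\overline{\mathbb M}\dashrightarrow\mathbb M'$ in the same way.

Let $\mathcal O\subseteq\overline{\mathbb M}$ be the set on which both maps are defined, both column transformations are admissible, and $r'(W)$ satisfies Assumption 2(b) for $\mathcal G'$. This is an intersection of nonempty Zariski-open sets, so its complement is null. Near a generic point of $\mathbb M$, the submersion $r$ is a coordinate projection in suitable charts. By Fubini's theorem, almost every $M\in\mathbb M$ therefore lies in $r(\mathcal O)$.

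For such $M$, there is an admissible $T$ for which $M'=MT$ lies in $\mathbb M'$ and satisfies Assumption 2(b). This property is invariant under row scaling, so it holds for almost all coefficients $B$.

Changing variables in (1) replaces $M$ by $M'$ and keeps the factors $g_j$. By Assumption 2(b), each variable of $\mathcal G'$ has a nonzero coefficient in its own equation, and these equations form an invertible block. Rescale them to have unit diagonal.

Threshold factors stay with threshold nodes. Every other factor is proportional to a normal mixture density with at least two precisions. Such a factor is both integrable and bounded, so it can serve as a noise density or as a window function, whichever $\mathcal G'$ requires. The resulting model on $\mathcal G'$ has the same observed law and the same covariance family. It therefore satisfies Assumptions 1 and 2. ∎
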